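\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The sharp convergence exponent for approximations of directly actuated systems with backlash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De Pinho, Ferreira and Smirnov approximate control systems with inelastic shocks at a wall $y=0$ by replacing the reaction with the force $\gamma y_+\dot y_+$. The penetration of the wall is $O(\gamma^{-1/2})$. We show that the control processes may converge much more slowly, and we find the exact exponent. Suppose that the normal force is a component of the control and can take every value in a fixed interval around zero. Measure positions uniformly and controls in $L_1$. Then the sets of original and of approximating processes are at distance $O(\gamma^{-2/17})$, with no restriction on the number of shocks. The same bound holds for the optimal times when the target is a stable neighborhood of an equilibrium. Both bounds are attained up to logarithmic factors: the first by a point body with $|u|\leq 1$, the second by a fixed time-optimal problem with two degrees of freedom and a time-dependent control set.
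\end{abstract}

\section{Introduction}

Near one side of the gap, a mechanism with backlash is informally described by
$$
\ddot x=f(x,y,\dot x,\dot y,u),\quad \ddot y=g(x,y,\dot x,\dot y,u)-N,\quad y\leq 0,\quad u\in U(t),
$$
where the reaction $N\geq 0$ acts at the wall $y=0$ and cancels $\dot y$ at each shock. The theory of such equations goes back to Schatzman \cite{Sch}, Moreau \cite{Mor} and Monteiro Marques \cite{MM}. Ballard \cite{Bal} showed that even an infinitely differentiable force need not determine the motion.

It is therefore natural to replace the wall by a large force. Paoli and Schatzman proved convergence of dissipative approximations of this kind \cite{PS1,PS2}. De Pinho, Ferreira and Smirnov \cite{PFS} brought the method to time-optimal control. They replace $N$ by $\gamma y_+\dot y_+$, prove that $y\leq O(\gamma^{-1/2})$, and study the original problem through the limit $\gamma\to\infty$ of processes and optimal times. They give no rate for this limit, and we know of none. For regularizations of first order piecewise smooth control systems, rates linear in the small parameter have been obtained \cite{WXAS}.

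Here we determine how far the convergence in \cite{PFS} can be made quantitative. We consider systems whose normal force $g$ is a component of the control, free to vary in an interval around zero. For these systems the error is $O(\gamma^{-2/17})$, both for processes, with controls compared in $L_1$ (Theorem \ref{upper}), and for optimal times to stable targets (Theorem \ref{times}). Two examples show that the exponent cannot be increased. The first is the point body of \cite[Example 1]{PFS} (Theorem \ref{lower}). The second is a time-optimal problem (Theorem \ref{lowertime}) in which accuracy $\epsilon$ requires stiffness $\epsilon^{-17/2+o(1)}$. Its control set depends on time, as \cite[Section 2]{PFS} allows. We do not claim that the exponent for optimal times is sharp when $U$ is constant.

The exponent comes from three competing costs. A shock of speed $h$ leaves the body at depth about $(h/\gamma)^{1/2}$, and correcting this may take an impulse $(h/\gamma)^{1/4}$. An interval of length $H$ has room for $H/h$ such shocks. One can correct them all, or apply a single impulse $h$, or accept an error $H^2$ in the position during a time $H$. These costs balance when
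$$
\frac Hh\Big(\frac h\gamma\Big)^{1/4}=h=H^3,\quad\text{that is,}\quad H^2=\gamma^{-2/17}.
$$
The examples leave no other option. They use the square-root sensitivity of grazing contacts, known from Nordmark \cite{Nor}, and flights of geometrically growing size, as in the non-uniqueness example of \cite{Bal}. The upper bound cannot rely on continuous dependence for the original system. We obtain it by shooting along a continuous path of controls. From \cite{PFS} we use only the compactness theorem recalled below.

\vspace{5mm}

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The characteristic function of a set $A$ is $\chi_A$, and the norms of $L_1$ and $L_\infty$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the stiffness or on the process considered. The number $\gamma$ is always sufficiently large.

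\section{Rigid and approximating processes}

Let $x,v\in R^n$ and $y,w\in R$. Fix an initial state with $y(0)=y_0<0$ and consider
\begin{eqnarray}
&& \dot x=v,\quad \dot y=w,\quad \dot v=f(x,y,v,w,u),\quad u\in U(t),\label{tan}\\
&& dw=g\,dt-d\nu,\quad d\nu\geq 0,\quad y\,d\nu=0,\label{rig1}\\
&& y\leq 0,\qquad y(t)=0\Longrightarrow w(t+0)=0.\label{rig2}
\end{eqnarray}
The functions $x,y,v$ are absolutely continuous, and $w$ is right-continuous and of bounded variation. In the approximating system, \eqref{rig1}--\eqref{rig2} are replaced by
\begin{equation}\label{soft}
\dot w=g-\gamma y_+w_+ .
\end{equation}
As in \cite{PFS}, the sets $U(t)\subset R^m$ are convex and compact and depend measurably on $t$, and
$$
f=f_1(x,y,v)+f_2(x,y,v)w+f_3(x,y,v)u
$$
with smooth $f_i$. For some $M\geq 1$ and all $u\in U(t)$ we have $|u|\leq M$ and $|f|\leq M(1+|x|+|y|+|v|+|w|)$.

\begin{definition}
A solution $(x,y,v,w,u)$ of \eqref{tan}--\eqref{rig2} on $[0,T]$ is a {\em rigid process}. A solution of \eqref{tan}, \eqref{soft} is a {\em $\gamma$-process}. The {\em distance} between two processes is
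$$
\|(x,y,v)-(\bar x,\bar y,\bar v)\|_\infty+\|u-\bar u\|_1 .
$$
\end{definition}

We shall use \cite[Theorem 1]{PFS}: if $\gamma_k\to\infty$ and the controls of a sequence of $\gamma_k$-processes converge weakly* to $u$, then along a subsequence $(x,y,v)$ converges uniformly and $w$ converges weakly* in $BV$, and the limit is a rigid process with control $u$. Such limits are called backlash solutions in \cite{PFS}.

\section{Main assumption}

From now on we assume that, for some $\mu>0$ and all $t$,
\begin{equation}\label{A}
g=u^1\quad\text{and}\quad [-\mu,\mu]\subset\{u^1~:~u\in U(t)\}.
\end{equation}
Some freedom in the normal force is indispensable. If $U(t)$ consists only of Ballard's force, there are several rigid processes but only one $\gamma$-process, so no estimate of the kind we seek can hold (see \cite[Section 2]{PFS}). Normal forces that depend on the state are not treated here.

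Under \eqref{A}, the equations for $(y,w)$ involve only $a=u^1$. We call their solutions {\em motions} with {\em force} $a$ and {\em stiffness} $\gamma$, where $\gamma=\infty$ stands for \eqref{rig1}--\eqref{rig2}. In both cases $a-\ddot y$ is a nonnegative measure. The motion is {\em free} on an interval if this measure vanishes there.

\begin{lemma}\label{basic}
Consider a motion with $|a|\leq M$, and let $s<t$.
\begin{itemize}
\item[(i)] We have $w(t)\geq\min\{w(s),0\}-M(t-s)$.
\item[(ii)] If $y(s)\leq y(t)$ and $y\leq D$ on $[s,t]$, then $w(t)\geq-\sqrt{2M(D-y(t))}$.
\item[(iii)] If $\gamma<\infty$, then $E=w_++\gamma y_+^2/2$ satisfies $\dot E\leq a_+$, and $y\leq\sqrt{2E/\gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
The motion is free while $w<0$, and $w$ can jump only to zero. This gives (i). In (ii), suppose that $w(t)<0$. Since $y(s)\leq y(t)$, there is a last time $s'\in[s,t]$ with $w(s')=0$. Then
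$$
w(t)^2=2\int_{s'}^t aw\leq 2M(y(s')-y(t)).
$$
For (iii), almost everywhere $\dot E=a$ where $w>0$, and $\dot E=\gamma y_+w\leq 0$ where $w\leq 0$.
\end{proof}

We say that a motion is {\em $r$-close} at $t$ if $y(t)\geq-r^2$ and $w(t)\geq-r$. By (i), it then remains $O(r)$-close for any time $O(r)$. On a bounded time interval, (iii) gives $E\leq C$. Using (ii) with $s=0$, we see that every motion of stiffness at least $\gamma$ satisfies
\begin{equation}\label{crude}
y\leq C\gamma^{-1/2},\qquad y(t)\geq-r^2\ \Longrightarrow\ w(t)\geq-Cr ,
\end{equation}
whenever $\gamma^{-1/4}\leq r<|y_0|^{1/2}$.

\section{Error estimate}

\begin{theorem}\label{upper}
Assume \eqref{A} and fix $T_0$. There is a constant $C$ such that the following holds for all $T\leq T_0$ and all large $\gamma$. Every rigid process on $[0,T]$ is within distance $C\gamma^{-2/17}$ of a $\gamma$-process, and every $\gamma$-process is within this distance of a rigid process. Moreover, the two normal velocities differ by at most $C\gamma^{-2/17}$ at all times when the given process has $y\leq-2C\gamma^{-2/17}$.
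\end{theorem}

In particular, under \eqref{A} we need not distinguish rigid processes from backlash solutions.

We prepare the proof with three lemmas. Multiplying $y$, $w$ and $u^1$ by a constant changes $\gamma$ by a constant factor, so we may assume $\mu=2$. Set
$$
H=\gamma^{-1/17},\qquad h=H^3,
$$
and note that $\gamma^{-1/4}=o(h)$.

Fix a {\em reference} motion $(\bar y,\bar w)$ with force $\bar a$ and stiffness in $[\gamma,\infty]$. Prolong it with $\bar a=1$ after $T$. Then the closed set
$$
Z=\{t~:~\bar y(t)\geq 0\}
$$
contains all $t\geq C$, and the constructions below take place in a fixed bounded interval.

Fix also a finite $\gamma'\geq\gamma$. We shall follow the reference by a motion $(y,w)$ of stiffness $\gamma'$, the {\em tracker}, whose function from Lemma \ref{basic}(iii) is denoted by $E$. Its force $a$ is {\em admissible} if
$$
\min\{\bar a,-1\}\leq a\leq\max\{\bar a,1\},
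$$
and the {\em cost} of this force is $\int|a-\bar a|\,dt$. Admissible forces form a convex set. We aim to have, at every time,
\begin{equation}\label{match}
|y|+|\bar y|\leq CH^2\qquad\text{or}\qquad|y-\bar y|+|w-\bar w|\leq Ch .
\end{equation}

The first lemma is in the spirit of estimates for neighboring feasible trajectories under state constraints (see \cite{CKR} and its references).

\begin{lemma}\label{cross}
There is $K\geq 1$, depending only on $M$, with the following properties. Let the tracker be $r$-close at $s$, with $r\leq 1$ and $E(s)\leq\gamma r^4$.
\begin{itemize}
\item[(a)] A force with values in $[-1,1]$ gives $y=w=0$ at time $s+Kr$.
\item[(b)] Let $t\geq s+2Kr$. Let $z\leq 0$ solve $\ddot z=\bar a$ on $[s,t]$, with $z(s)\geq-r^2$ and $\dot z(s)\geq-r$. Then an admissible force on $[s,t]$ of cost at most $Cr$ gives
$$
z(t)\leq y(t)\leq 0,\qquad |y-z|+|w-\dot z|\leq Cr\ \text{ on }[s+Kr,t].
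$$
If $z(t)\geq-r^2$, the tracker is $Cr$-close at $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply $a=-1$ for a time $5r$. Then $E$ does not increase, so $y\leq\sqrt2\,r^2$. Since $\dot w\leq-1$, the inequality $w(s+3r)>0$ would imply $y(s+3r)\geq y(s)+9r^2/2$, which is impossible. Hence at time $s+5r$ we have $-Cr^2\leq y<0$ and $-6r\leq w\leq 0$. Apply $a=1$ until $w=0$, which happens at some $y=-d$ with $0<d\leq Cr^2$. Then apply $1$ and $-1$ for a time $\sqrt d$ each, and $0$ afterwards.

(b) Use (a), and shift time so that $[s+Kr,t]$ becomes $[0,L]$, where $L\geq r$. The inequality $z(s+r)\leq 0$ gives $\dot z(s)\leq Cr$. Hence $|z(0)|\leq\rho^2$ and $|\dot z(0)|\leq\rho$ for some $\rho=Cr$.

Define $\zeta$ by $\zeta(0)=\dot\zeta(0)=0$ and the following rule. Put $\ddot\zeta=\min\{\bar a,-1\}$ until the first time $\tau$ at which $\int_0^\tau(\bar a-\ddot\zeta)=3M\rho$, and put $\ddot\zeta=\bar a$ afterwards. We claim that $\zeta\leq 0$. This is clear if there is no such $\tau$. Otherwise $\tau\geq\rho$, and $e=\zeta-z$ satisfies
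$$
e(\tau)\leq\rho^2+\rho\tau\leq 2\rho\tau,\qquad \dot e\leq\rho-3M\rho\leq-2M\rho\ \text{ after }\tau .
$$
Thus $\zeta\leq z\leq 0$ after time $\tau+\tau/M$. Up to that time $\dot\zeta\leq 0$, because $\ddot\zeta\leq-1$ on $[0,\tau]$ and $\ddot\zeta\leq M$ later. This proves the claim. We also have $|\dot e|\leq Cr$ and $|e|\leq CrL$.

Take a smooth function $\varphi:[0,L]\to[0,1]$, equal to $1$ near $0$ and to $0$ near $L$, with $|\dot\varphi|\leq C/L$ and $|\ddot\varphi|\leq C/L^2$. Put $\omega=\varphi\zeta+(1-\varphi)z\leq 0$. Then $\ddot\omega=a'+b$, where $a'=\varphi\ddot\zeta+(1-\varphi)\bar a$ is admissible and
$$
|b|=|2\dot\varphi\dot e+\ddot\varphi e|\leq\kappa:=Cr/L .
$$
Set $y=\omega/(1+\kappa)$. Then $\ddot y$ is a convex combination of $a'$ and $b/\kappa\in[-1,1]$. So it is an admissible force, of cost at most $3M\rho+(M+1)\kappa L\leq Cr$. Since $y\leq 0$, the function $y$ is the motion produced by this force.

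We have $y(L)=z(L)/(1+\kappa)$. The estimates for $y-z$ and $w-\dot z$ follow from $|z|\leq CL^2$ and $|\dot z|\leq CL$. Finally, $y(L)\geq-r^2$ and $y(L-r)\leq 0$ imply $w(L)\geq-Cr$.
\end{proof}

\begin{lemma}\label{stepA}
For every $C_0$ there are $C_1,C>0$ with the following property. Let $y(\sigma)\geq-C_0h^2$ and $\bar y(\sigma)\geq-C_0h^2$, and let $\beta$ be the first point of $Z$ in $[\sigma+C_1h,\infty[$. Then an admissible force on $[\sigma,\beta]$ of cost at most $Ch$ gives $y(\beta)=0$ and \eqref{match} on $[\sigma,\beta]$.
\end{lemma}

\begin{proof}
By \eqref{crude}, both motions are $r$-close at $\sigma$ with $r=Ch$, and $E(\sigma)\leq C\leq\gamma r^4$. Put $C_1h=Kr$ and bring the tracker to rest at the wall at $s=\sigma+C_1h$. At time $s$ the reference is $r'$-close, with $r'=O(h)$. If $\beta<s+2Kr'$, keep the tracker at rest. Otherwise $\bar y<0$ on $[s,\beta[$ and $\bar y(\beta)=0$, and we apply Lemma \ref{cross}(b) with $z=\bar y$.
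\end{proof}

The next lemma is the main step. Its cost does not depend on how many shocks the reference undergoes.

\begin{lemma}\label{stepB}
Let $\tau\leq\tau'\leq\tau+H$ be points of $Z$, and let $y(\tau)=0$. Then an admissible force on $[\tau,\tau']$ of cost at most $Ch$ gives $y(\tau')\geq-Ch^2$.
\end{lemma}

\begin{proof}
Let $y^0$ be the continuation of the tracker with force $\bar a$. Let $\sigma$ be the last time in $[\tau,\tau']$ at which $y^0\geq 0$ and $\bar y\geq-h^2$. Apply Lemma \ref{stepA} to $y^0$ at $\sigma$, with $C_0=1$, and call the resulting point $\beta_0$. If $\beta_0>\tau'$, then $\tau'<\sigma+C_1h$, and $y^0$ itself satisfies the conclusion. So assume $\beta_0\leq\tau'$. We then have a force $a^\circ$ of cost at most $Ch$, equal to $\bar a$ after $\beta_0$, which gives $y(\beta_0)=0$.

At every point of $[\beta_0,\tau']$ where $y^0\geq 0$, we have $\bar y<-h^2$. Let $W_k=\,]\alpha_k,\beta_k[$, $k=1,\ldots,l$, be the components of $\{\bar y<0\}$ containing such points, in increasing order. Each has length at least $ch$, so $l\leq CH/h$. Put $\alpha_{l+1}=\beta_{l+1}=\tau'$ and
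$$
G_k=[\beta_k,\alpha_{k+1}],\quad k=0,\ldots,l .
$$
These intervals may reduce to points. Their ends lie in $Z$, and $y^0<0$ on each of them. Define
$$
r_0=r_1=\gamma^{-1/4},\qquad r_k=\Big(\frac{\beta_{k+1}-\beta_{k-2}}{\gamma}\Big)^{1/4}\quad(2\leq k\leq l).
$$
Every $r_k$ is at most $\gamma^{-1/4}$, and H\"older's inequality gives
\begin{equation}\label{holder}
\sum_{k=0}^l r_k\leq 2\gamma^{-1/4}+l^{3/4}(3H/\gamma)^{1/4}\leq 2\gamma^{-1/4}+CH^{-3/2}H^{9/2}\leq Ch .
\end{equation}

For each $k=0,\ldots,l$ we construct an $L_1$-continuous path $a_\lambda$, $\lambda\in[0,1]$, of admissible forces, with $a_0=\bar a$. Its motions $(y_\lambda,w_\lambda)$ depend continuously on $\lambda$ because $\gamma'<\infty$. We require:
\begin{itemize}
\item[(P1)] each $a_\lambda$ equals $\bar a$ after $\beta_k$ and has cost at most $C(h+\sum_{j<k}r_j)$;
\item[(P2)] $\max_{G_k}y_\lambda<0$ for $\lambda<1$, and $\max_{G_k}y_1=0$;
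\item[(P3)] $y_\lambda(\beta_j)\leq 0$ and $w_\lambda(\beta_j)\leq M(\beta_j-\beta_{j-1})$ for all $\lambda$ and $1\leq j\leq k$.
\end{itemize}
For $k=0$, follow the segment from $\bar a$ to $a^\circ$ until $\max_{G_0}y_\lambda$ first vanishes, and reparametrize. Now suppose that the path for $k$ is given. Choose $t\in G_k$ with $y_1(t)=0$.

\medskip
{\em Local bounds.} We claim that
\begin{equation}\label{local}
w_1(t)\geq-Cr_k,\qquad \bar y\leq C_2r_k^2\ \text{ on }G_k,\qquad \bar w(\alpha_{k+1})\geq-Cr_k ,
\end{equation}
and that $E\leq C\gamma r_k^4$ on $[t,\beta_{k+1}]$ for every admissible continuation of $y_1$ from $t$. For $k\leq 1$ this follows from \eqref{crude} and $E\leq C$.

Let $k\geq 2$. By (P3) with $j=k-1$ and Lemma \ref{basic}(iii), $E\leq M\gamma r_k^4$ on $[\beta_{k-1},\beta_{k+1}]$. Lemma \ref{basic}(ii) with $s=\beta_{k-1}$ then bounds $w_1(t)$. The bound on $\bar y$ is trivial for a rigid reference. For any other reference, $\bar w$ vanishes somewhere in $W_k$, so $\bar w(\beta_k)\leq M(\beta_k-\alpha_k)$, and the bound follows from Lemma \ref{basic}(iii). Lemma \ref{basic}(ii) with $s=\alpha_k$ gives the last inequality. None of the constants depends on $k$.

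\medskip
{\em Crossing $G_k$.} On $G_k$ the motion $y_1$ is free, with force $\bar a$. Hence $y_1-\bar y$ is convex there. It is nonpositive at both ends, so $\bar y(t)\geq 0$. If $t<\alpha_{k+1}$, choose $b\geq 0$ so that $\hat y(s)=y_1(s)+b(s-t)$ vanishes at $\alpha_{k+1}$. Convexity again gives $\hat y\leq\bar y\leq C_2r_k^2$ on $[t,\alpha_{k+1}]$.

Apply Lemma \ref{cross}(b) to $z=\hat y-C_2r_k^2$, with $r=Cr_k$. If $[t,\alpha_{k+1}]$ is too short for that lemma, keep the force $\bar a$. In either case, at additional cost $O(r_k)$, the tracker is $O(r_k)$-close at $\alpha_{k+1}$. For $k=l$ this proves the lemma, by (P1) and \eqref{holder}.

\medskip
{\em The next path.} Let $k<l$. The length of $W_{k+1}$ is at least $ch$, and $r_k=o(h)$. By \eqref{local} we may continue with Lemma \ref{cross}(b), applied to $z=\bar y$ on $W_{k+1}$. We obtain a force $a^*$ that gives $y(\beta_{k+1})=0$. It equals $a_1$ before $t$ and $\bar a$ after $\beta_{k+1}$, and $\|a^*-a_1\|_1\leq Cr_k$.

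Prolong the old path by the segment from $a_1$ to $a^*$. Stop the prolonged path when $\max_{G_{k+1}}y_\lambda$ first vanishes, and reparametrize. This gives (P1) and (P2). Property (P3) persists for $j\leq k$, because the added segment does not change the motion before $t$.

It remains to bound $w_\lambda(\beta_{k+1})$. By continuity we may take $\lambda<1$, so that $y_\lambda(\beta_{k+1})<0$. It suffices to find a point of $[\beta_k,\beta_{k+1}]$ where $y_\lambda\geq 0$. Indeed, $w_\lambda$ is then negative somewhere in this interval, and $\dot w_\lambda\leq M$.

On the added segment, including its initial point, $t$ is such a point. For the earlier parameters, $y_\lambda$ is negative at both ends of $W_{k+1}$ and has force $\bar a$ there. Let $\phi(\lambda)$ be its maximum over $[\alpha_{k+1},\beta_{k+1}]$. If $\phi(\lambda)\leq 0$, then $y_\lambda-\bar y$ is affine on this interval and negative at its ends, so $\phi(\lambda)<0$. Thus the continuous function $\phi$ never vanishes on this interval of parameters. Since $\phi(0)\geq 0$ by the choice of $W_{k+1}$, it is positive. This completes the induction.
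\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take the normal part of the given process as reference. Use $a=\bar a$ up to the first point $\tau_0$ of $Z$, so that $y=\bar y$ until then.

Given $\tau_i\in Z$ with $y(\tau_i)=0$, let $\tau_i'$ be the last point of $Z$ in $[\tau_i,\tau_i+H]$. Apply Lemma \ref{stepB} on $[\tau_i,\tau_i']$. On this interval $|y|+|\bar y|\leq CH^2$, by \eqref{crude} and Lemma \ref{basic}(i). Then apply Lemma \ref{stepA} with $\sigma=\tau_i'$. It gives a point $\tau_{i+1}\in Z$ with $y(\tau_{i+1})=0$, and $\tau_{i+1}>\tau_i+H$ by the choice of $\tau_i'$. After at most $C/H$ rounds we have covered $[0,T]$. Hence \eqref{match} holds throughout, and $\|a-\bar a\|_1\leq Ch/H=CH^2$.

We now realize $a$ by a control. Choose measurable $u_\pm(t)\in U(t)$ with $u_\pm^1=\pm2$. Where $a>\bar a$, admissibility gives $a\leq 1$, and we put
$$
u=\bar u+\frac{a-\bar a}{2-\bar a}\,(u_+-\bar u).
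$$
Where $a<\bar a$ we use $u_-$ in the same way, and elsewhere we put $u=\bar u$. Then $u\in U(t)$, $u^1=a$ and $|u-\bar u|\leq 2M|a-\bar a|$.

To estimate $(x,v)$, we remove $w$ from \eqref{tan} by a classical change of variables (cf.\ \cite{Sus}). Let $\Psi(x,y,v)$ be the value at $s=0$ of the solution of $V'(s)=f_2(x,s,V)$, $V(y)=v$. The growth condition makes $f_2$ bounded. Hence $\Psi$ is defined everywhere, is smooth, and is smoothly invertible in $v$. It satisfies $\partial_y\Psi+(\nabla_v\Psi)f_2=0$. Therefore $\pi=\Psi(x,y,v)$ obeys
$$
\dot\pi=(\nabla_x\Psi)v+(\nabla_v\Psi)(f_1+f_3u),
$$
and $(x,\pi)$ solves a smooth system with inputs $y$ and $u$. All processes stay in a fixed bounded set, so Gronwall's inequality gives
$$
\|(x,v)-(\bar x,\bar v)\|_\infty\leq C(\|y-\bar y\|_\infty+\|u-\bar u\|_1)\leq CH^2 .
$$

If the given process is rigid, take $\gamma'=\gamma$. The assertion about velocities follows from \eqref{match}.

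If it is a $\gamma$-process, let $\gamma'\to\infty$. By weak* compactness of the controls and \cite[Theorem 1]{PFS}, a subsequence of the constructed processes converges to a rigid process. The distance estimate is preserved, since the $L_1$ norm is weakly lower semicontinuous. Near a time when $\bar y\leq-2CH^2$, all these processes are free. Their velocities converge uniformly there, so the velocity estimate is preserved too.
\end{proof}

\section{The time-optimal problem}

Let the target $S$ be a compact set of states $(x,y,v,w)$ contained in $\{y<0\}$. Denote by $T_\infty$ and $T_\gamma$ the infima of the times at which rigid processes and $\gamma$-processes reach $S$. We impose the following condition.

\begin{itemize}
\item[(S)] There are $C,d_0>0$ such that every state at distance $d\leq d_0$ from $S$ can be steered to $S$ within time $Cd$, from any initial time and without leaving $\{y<0\}$.
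\end{itemize}

The small stable neighborhoods of an equilibrium used in \cite[Section 6]{PFS} satisfy (S). They are sublevel sets of a quadratic function which, near their boundary, decreases at a positive rate under an admissible feedback.

\begin{theorem}\label{times}
Assume \eqref{A}, (S) and $T_\infty<\infty$. Then $|T_\gamma-T_\infty|\leq C\gamma^{-2/17}$ for all large $\gamma$.
\end{theorem}

\begin{proof}
Suppose that a process of either kind reaches $S$ at a time $T\leq T_\infty+1$. On $S$ the coordinate $y$ is bounded away from zero. So Theorem \ref{upper} gives a process of the other kind whose full state at $T$ is within $C\gamma^{-2/17}$ of $S$. By (S), it can be continued to reach $S$ by time $T+C\gamma^{-2/17}$. Apply this first to rigid processes, which also gives $T_\gamma<T_\infty+1$, and then to $\gamma$-processes.
\end{proof}

\section{Examples}

We now show that the exponent in Theorems \ref{upper} and \ref{times} is the best possible.

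\subsection{Example 1}

Consider on $[0,2]$ the point body
\begin{equation}\label{body}
\ddot y=u-N,\quad y\leq 0,\quad u\in[-1,1],\quad y(0)=-1/2,\quad\dot y(0)=0 .
\end{equation}

\begin{theorem}\label{lower}
There is $c>0$ with the following properties.
\begin{itemize}
\item[(a)] For every large $\gamma$, system \eqref{body} has a rigid process $(\bar y,\bar u)$, with piecewise constant control and finitely many shocks, such that every $\gamma$-process satisfies
$$
\|y-\bar y\|_1+\|u-\bar u\|_1\geq\frac{c\,\gamma^{-2/17}}{\log\log\gamma}.
$$
\item[(b)] There is a single rigid process $(\bar y,\bar u)$ such that, for all large $\gamma$, every $\gamma$-process satisfies
$$
\|y-\bar y\|_1+\|u-\bar u\|_1\geq\frac{c\,\gamma^{-2/17}}{(\log\gamma)^2}.
$$
\end{itemize}
\end{theorem}

The rigid process is assembled from blocks. Each block starts from rest at the wall, grazes the wall once, and ends with a shock. We first describe blocks of unit size.

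\subsubsection*{The blocks}

For $Y\geq 0$, start at time $0$ from $\bar y=-Y$, $\bar w=0$, and apply in succession
$$
\begin{array}{c|cccc|ccc}
\bar u&-1&1&0&-1&-1&0&1\\ \hline
\text{duration}&1&2&Y&1&100&100&300
\end{array}
$$
The first four arcs end at $t_g=4+Y$ with $\bar y=\bar w=0$. They satisfy $\bar w\leq 1$ and
\begin{equation}\label{hop}
\begin{array}{c}
\bar w=-t\ \text{ on }[0,1],\qquad \bar y\leq-1/2\ \text{ on }[1,t_g-1],\\[1mm]
\bar y=-(t_g-t)^2/2\ \text{ on }[t_g-1,t_g].
\end{array}
\end{equation}
The last three arcs form a flight that ends at $L=t_g+500$ with a shock of speed $200$. A {\em plain block} is this motion with $Y=0$. Its initial time is $t_0=0$.

Let $\delta>0$ be small, and put $\Lambda=6\delta\lfloor 1/(600\delta)\rfloor\in[1/200,1/100]$. A {\em ladder block} starts from rest at the wall at $t_0=-\Lambda$. On the {\em ladder} $[-\Lambda,0]$ the control is periodic. It takes the values $-1,1,-1$ for times $2\delta,3\delta,\delta$. In each period $\bar y$ decreases by $3\delta^2$ and never exceeds its value at the start of the period, while $\bar w$ reaches the value $\delta$. At time $0$ we have $\bar w=0$ and $\bar y=-Y$ with $Y=\Lambda\delta/2$. The block then continues with the seven arcs above.

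A block of size $\ell$ is obtained by multiplying time by $\ell$ and position by $\ell^2$. We always study a block in the units in which its size is $1$. In these units the stiffness is $\Gamma=\gamma\ell^3$.

Consider a motion $(y,w)$ of finite stiffness with $|u|\leq 1$. We say that its {\em error} on a block is at most $\varepsilon$ if $\int|u-\bar u|\,dt\leq\varepsilon$ and $y\leq\varepsilon$ on that block. We always assume
$$
\varepsilon\leq\eta:=10^{-7}.
$$
Put $e=y-\bar y$, taking left limits of $\bar w$ and $\dot e$ at $L$. The reference is free on $[t_0,L[$, so
\begin{equation}\label{conc}
\dot e(t)\leq\dot e(s)+\varepsilon\qquad(t_0\leq s\leq t\leq L).
\end{equation}
Since $e(t_g)\leq\varepsilon$, the mean value theorem gives, for every $s\in[t_0,t_g[$,
\begin{equation}\label{fold}
\dot e\leq\frac{\varepsilon-e(s)}{t_g-s}+\varepsilon\ \text{ on }[t_g,L],\qquad
-y(L)\geq 500\,\frac{e(s)-\varepsilon}{t_g-s}-501\varepsilon .
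\end{equation}
Call a time $s$ {\em active} if $y(s)\geq 0$ and $w(s)\geq 0$. The reaction vanishes at all other times. So if $s$ is active and $]s,t[$ contains no active time, then
\begin{equation}\label{last}
e(s)\geq-\bar y(s)\geq 0,\qquad \dot e\geq-\bar w(s)-\varepsilon\ \text{ on }[s,t].
\end{equation}

A state is {\em fast} if $-520\leq y<0$ and $195\leq w\leq 205$. Its {\em lag} is $-y$. From a fast state the body reaches the wall within time $3$, and its speed stays in $[192,208]$ until then. A state is {\em $\kappa$-near} if $y\geq-\kappa$ and $w\geq-\kappa$. It is {\em regular} if it is fast or $10^{-3}$-near.

\begin{lemma}\label{regular}
If a block starts from a regular state, its final state is either $500\varepsilon$-near, or fast with $198\leq w\leq 201$. In particular, it is regular for a following block of the same size or $1.01$ times larger.
\end{lemma}

\begin{proof}
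Put $\kappa=10^{-3}$. Let $s$ be the last active time of the block. If there is none, the initial state is $\kappa$-near, and we put $s=t_0$. In both cases $e(s)\geq-\kappa$, and $\dot e\geq-\bar w(s)-\kappa-\varepsilon$ on $[s,L]$.

If $s\leq t_g$, then $\bar w(s)\leq 1$. Hence $w(L)\geq 198$ and $y(L)\geq-510$. Also $y(L)<0$, because $L$ is not active. Regularity provides a time $s'\leq 3$ with $e(s')\geq-\kappa$, so \eqref{fold} gives $w(L)\leq 201$.

If $s>t_g$, then \eqref{last} gives $w(L)\geq-\varepsilon$ and
$$
y(L)\geq-\bar y(s)-\bar w(s)(L-s)-500\varepsilon\geq-500\varepsilon .
$$
The last inequality is clear if $\bar w(s)\leq 0$. Otherwise it holds because $\bar w$ increases on $[s,L]$ and $\bar y(L)=0$.
\end{proof}

The grazing contact amplifies a small lag and preserves a large one.

\begin{lemma}\label{amplify}
Let a block start from a fast state with lag at least $\xi$, where $0<\xi\leq 10$ for a plain block and $\xi=10$ for a ladder block. If $\varepsilon\leq 10^{-5}\xi$, the final state is fast with lag at least $10\sqrt\xi$.
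\end{lemma}

\begin{proof}
Put $\theta=\sqrt{\xi/300}<1/5$, so that $\varepsilon\leq 0.003\,\theta^2$. The body reaches the wall at an active time $\tau$ with
$$
\theta^2\leq t_0+\xi/208\leq\tau\leq 3 .
$$
Let $s$ be the last active time in $[\tau,t_g-\theta]$. If $s\geq 1$, then \eqref{hop} gives $e(s)/(t_g-s)\geq\theta/2$. If $s<1$, then $-\bar w(s)=s\geq\theta^2$, and \eqref{last} gives $e(t_g-\theta)\geq 2(\theta^2-\varepsilon)\geq\theta^2$. Apply \eqref{fold} at $s$ in the first case and at $t_g-\theta$ in the second. We get
$$
-y(L)\geq 250\,\theta-500\,\varepsilon/\theta-501\,\varepsilon\geq 240\,\theta\geq 10\sqrt\xi .
$$
This exceeds $500\varepsilon$, so the final state is fast by Lemma \ref{regular}.
\end{proof}

The ladder creates a small lag, whenever the body lands.

\begin{lemma}\label{ladder}
Let $\delta$ be sufficiently small and $1/100\leq\Gamma\delta^4\leq 1/50$. Consider two plain blocks followed by a ladder block, all of the same size. Suppose that the initial state is regular and that the error on each block is at most $\varepsilon=\eta\delta$. Then the final state is fast with lag at least $\delta/20$.
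\end{lemma}

\begin{proof}
Consider first the second block. By Lemma \ref{regular}, it contains a time $s\leq 3$ with $e(s)\geq-500\varepsilon$. By \eqref{fold}, on $[t_g,L]$ we have $\dot e\leq 502\varepsilon$ and hence $e<\delta$. Since $\bar y\leq-\delta$ on $[t_g+1,L-\delta]$, we have $y<0$ there. The last active time before $L-\delta$, if the block has one, therefore satisfies $\bar w\leq 1$. As in the first case of Lemma \ref{regular}, the state at $L-\delta$ is fast.

We now use the time of the ladder block. The state at $t_0-\delta$ is fast. So the body reaches the wall at a time $\tau\in\,]t_0-\delta,3]$, with speed in $[192,208]$.

Suppose that $\tau\geq-\Lambda/2$. Then
$$
e(\tau)=-\bar y(\tau)\geq\Lambda\delta/4-3\delta^2\geq\delta/1000 .
$$
Since $t_g-\tau\leq 5$, inequality \eqref{fold} gives $-y(L)\geq\delta/10-601\varepsilon\geq\delta/20$.

Suppose that $\tau<-\Lambda/2$. Put $d=10/\sqrt\Gamma\in[70\delta^2,100\delta^2]$. While $y$ and $w$ are positive, $w+\Gamma y^2/2$ has derivative $u$. Since $\Gamma d^2/2=50$, the body reaches $y=d$ at a time $\tau_1\leq\tau+\delta^2$, with $100\leq w\leq 209$. By Lemma \ref{basic}(i), on $[\tau_1,\tau_1+7\delta]$ we have $y\geq d-49\delta^2/2\geq d/2$. Hence $\dot w\leq 1-w_+/(2\delta^2)$ there, and
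$$
w\leq 2\delta^2+209\exp(-1/(2\delta))\leq\delta/2\qquad\text{on }[\tau_1+\delta,\tau_1+7\delta].
$$
This interval lies in the ladder and has the length of one period. It therefore contains a time when $\bar w=\delta$, and at that time $\dot e\leq-\delta/2$. From \eqref{conc} and $e(t_g)\leq\varepsilon$ we get $-y(L)\geq 250\delta-501\varepsilon\geq\delta/20$.

In both cases the final state is fast, by Lemma \ref{regular}.
\end{proof}

\subsubsection*{The stages}

Let $H>0$ be small, and set $h=H^3$ and $\delta=H^2$. Starting from $\xi=\delta/20$, the iteration $\xi\mapsto\min\{10,10\sqrt\xi\}$ reaches $10$ after $q\leq C\log\log(1/H)$ steps. A {\em cycle} consists of two plain blocks, one ladder block and $q$ plain blocks, all of size $h$. An {\em $H$-stage} consists of the following parts, in order:
\begin{itemize}
\item a {\em pressing interval} of length $H$, on which $\bar u=1$ and $\bar y=0$;
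\item $\lceil 1/\delta\rceil$ cycles;
\item plain blocks of sizes $1.01^jh$, $j=1,2,\ldots$, up to the first size that is at least $H$;
\item a second pressing interval of length $H$.
\end{itemize}
A stage is a rigid motion from rest at the wall to rest at the wall. Its duration is at most $CH\log\log(1/H)$. Let $\Pi$ be the union of the pressing intervals. In the original units, put
\begin{equation}\label{J}
J=\int|u-\bar u|\,dt+\int_\Pi y_-\,dt .
\end{equation}

\begin{lemma}\label{stage}
Let $H$ be sufficiently small and $1/100\leq\gamma H^{17}\leq 1/50$. On an $H$-stage, every motion of stiffness $\gamma$ with $|u|\leq 1$ and $y\leq 2\gamma^{-1/2}$ satisfies $J\geq\eta H^3$, whatever its initial state.
\end{lemma}

\begin{proof}
Suppose that $J<\eta h$. Write the first pressing interval as $[0,H]$. If it had no active time, we would have $\ddot y=u$ on it, and so
$$
y(t)\leq 2\gamma^{-1/2}-t(H-t)/2+\eta hH .
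$$
This would give $J\geq H^3/12-o(H^3)$, a contradiction. Let $s$ be the last active time in $[0,H]$. Then
$$
w(H)\geq-\eta h,\qquad y(H)\geq(H-s)^2/2-\eta h(H-s)\geq-\eta^2h^2/2 .
$$
Thus the first block starts from a regular state.

In the units of any block, $y\leq 2\gamma^{-1/2}h^{-2}\leq 20H^{5/2}\leq\eta\delta$. Hence the error on every block is at most $\eta$. By Lemma \ref{regular}, all blocks start from regular states.

On at least one cycle, $\int|u-\bar u|\,dt\leq\eta h\delta$. The error on each of its blocks is at most $\eta\delta$, and $\Gamma\delta^4=\gamma H^{17}$. By Lemma \ref{ladder} and $q$ applications of Lemma \ref{amplify}, this cycle ends in a fast state with lag at least $10$. By Lemma \ref{amplify} with $\xi=10$, every later block ends in a fast state with lag at least $31$. A change of size by the factor $1.01$ does not interrupt this induction, since the final speeds lie in $[198,201]$.

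The last block has size between $H$ and $1.01H$. So the second pressing interval starts with $y\leq-31H^2$ and $w\leq 204H$. It follows that $y\leq-20H^2$ for a time $H/20$. Then $J\geq H^3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{basic}(iii), every $\gamma$-process of \eqref{body} has $y\leq 2\gamma^{-1/2}$ on $[0,2]$. Put $\bar u=1$ on $[0,1]$, which brings the rigid body to rest at the wall. We place stages in $[1,2]$ and put $\bar u=\bar y=0$ in the rest of this interval. From now on $\Pi$ is the union of all pressing intervals, and $J$ is the quantity \eqref{J} over $[0,2]$. Since $\bar y=0$ on $\Pi$, we have $J\leq\|y-\bar y\|_1+\|u-\bar u\|_1$.

For (a), take $H=(50\gamma)^{-1/17}$ and use as many $H$-stages as fit. Their number is at least $c/(H\log\log(1/H))$. Lemma \ref{stage} gives $J\geq cH^2/\log\log(1/H)$.

For (b), put $H_j=(100\cdot 2^j)^{-1/17}$. For a large $j_0$, take consecutive intervals of lengths $j^{-3/2}$, $j\geq j_0$, inside $[1,3/2]$. Fill the $j$-th interval with as many $H_j$-stages as fit. At the accumulation point $\bar y$ and $\bar w$ tend to zero, and $\nu(t)=\int_0^t\bar u-\bar w(t)$ is bounded and nondecreasing. So we obtain a rigid process. If $2^j\leq\gamma\leq 2^{j+1}$, Lemma \ref{stage} applies to all the $H_j$-stages, and
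\begin{equation}\label{Jlow}
J\geq\frac{c\,j^{-3/2}H_j^2}{\log\log(1/H_j)}\geq\frac{c\,\gamma^{-2/17}}{(\log\gamma)^2}.
\end{equation}
\end{proof}

\subsection{Example 2}

Let $\bar u$ and $\Pi\subset[1,2]$ be those of Theorem \ref{lower}(b), with $\bar u=0$ after time $2$. Put $Q(x,v)=x^2+xv+v^2$ and consider the problem
\begin{eqnarray*}
&& T\rightarrow\min,\\
&& \ddot x=u^2+u^3y,\qquad \ddot y=u^1-N,\qquad y\leq 0,\\
&& |u^1|\leq 1,\qquad |u^2|+\chi_{[0,2]}(t)\,|u^1-\bar u(t)|\leq 4,\qquad u^3=\chi_\Pi(t),\\
&& (x,y,v,w)(0)=(-100,-1/2,0,0),\\
&& (x,y,v,w)(T)\in S=\{Q(x,v)+Q(y+1,w)\leq 1/100\},
\end{eqnarray*}
where $x\in R$ and $u^1,u^2,u^3$ are the components of the control.

\begin{theorem}\label{lowertime}
This problem satisfies the assumptions of Theorem \ref{times}. For all large $\gamma$,
$$
\frac{c\,\gamma^{-2/17}}{(\log\gamma)^2}\leq T_\gamma-T_\infty\leq C\gamma^{-2/17}.
$$
\end{theorem}

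\begin{proof}
The assumptions of Section 2 hold, and so does \eqref{A}, with $\mu=1$. The feedback
$$
u^1=-(y+1)-w,\qquad u^2=-x-v-\chi_\Pi y
$$
satisfies the control constraints where $Q(x,v)+Q(y+1,w)\leq 1/50$. Under it this sum decays like $\exp(-t)$. Hence (S) holds, and a process that has entered $S$ can be kept there.

Let $S'=\{Q(x,v)\leq 1/100\}$. Let $T_*$ be the minimal time needed to reach $S'$ from $(-100,0)$ with $\ddot x=b$, $|b|\leq 4$. Let $b^*$ be an optimal control and $z^*$ its end point. The origin can be reached at time $10$, and $x\leq-100+2t^2$. Thus $7<T_*\leq 10$.

There is a rigid process with $u^2=b^*$ whose coordinate $y$ follows $\bar y$ on $[0,2]$, moves to $(y,w)=(-1,0)$ during $[2,4]$, and then rests. Along it $u^3y=0$. Therefore $T_\infty\leq T_*$, and Theorem \ref{times} gives the upper bound.

The reachable set of the double integrator at $T_*$ is convex and misses the interior of $S'$. So there is a unit vector $\psi=(\psi_1,\psi_2)$ such that $\langle\psi,z-z^*\rangle$ is nonpositive on this set and nonnegative on $S'$. Consequently
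$$
b^*=4\,{\rm sign}\,p,\qquad p(t)=\psi_1(T_*-t)+\psi_2 .
$$
On $S'$ we have $|x|,|v|<1/5$. Hence $b^*$ switches exactly once, within $1/40$ of $T_*/2$. It starts with the value $4$, since otherwise $v<1/5$ at all times and $S'$ is not reached. Thus $p\geq c_0>0$ on $[0,2]$.

Take a $\gamma$-process that reaches $S$ at a time $T\leq T_*+1$. If $T<T_*$, keep it in $S$ until $T_*$. In either case $z=(x,v)(T_*)$ is within $C(T-T_*)_+$ of $S'$. On $[0,2]$ we have $\ddot x-b^*\leq-|u^1-\bar u|+\chi_\Pi y$, and afterwards $p(\ddot x-b^*)\leq 0$. Therefore
$$
-C(T-T_*)_+\leq\langle\psi,z-z^*\rangle=\int_0^{T_*}p\,(\ddot x-b^*)\,dt\leq-c_0J+C\gamma^{-1/2},
$$
where $J$ is computed for the $\gamma$-process $(y,u^1)$ of \eqref{body}. By \eqref{Jlow},
$$
T\geq T_*+c\,\gamma^{-2/17}(\log\gamma)^{-2}.
$$
Since $T_*\geq T_\infty$, the lower bound follows.
\end{proof}

In \cite[Section 6]{PFS} the target of the approximating problem is enlarged so that it can be reached by time $T_\infty$. By (S) and Theorem \ref{lowertime}, in this example the enlargement must be at least $c\,\gamma^{-2/17}(\log\gamma)^{-2}$. By Theorem \ref{upper}, an enlargement of size $C\gamma^{-2/17}$ is enough.

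\end{document}
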